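# Limits of Target-Independent Background Knowledge in Example-Guided Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Boström and Idestam-Almquist showed that every non-recursive Covering hypothesis has an equivalent Divide-and-Conquer hypothesis. The latter may be much larger, and they used intermediate background predicates to shrink it. We study how far this remedy can go when the background knowledge is fixed before the target is known. The targets are those definable by k clauses over n Boolean attributes, where k ≤ n^(1/2−ε) for a fixed ε > 0. The overly general program may be any definite program with a non-recursive target predicate in which each example has at most r SLD-refutations, each of length at most l. We prove that if unfolding can represent every target exactly with at most s clauses, then

$$r\,(1+\log_n l)(1+\log_n s)=\Omega(k).$$

For r ≤ k, this is optimal up to a constant factor whenever l or s is polynomial in n. In particular, with unique refutations of polynomial length and k above a constant, the best possible program needs n^Θ(k) clauses. Up to the constant in the exponent, this is what is needed with no intermediate predicates at all. It also follows that polynomially many fixed features, however they are constructed, turn k-term DNF formulas into decision trees of polynomial size only when k is bounded.

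## 1 Introduction

An overly general logic program can be specialised by deriving clauses from it one at a time (Covering), or by unfolding it and discarding some of the resulting clauses (Divide-and-Conquer). Boström and Idestam-Almquist [2] proved that the cost of the second strategy is linear in the number of examples when refutations are unique. They also proved that it can express every non-recursive hypothesis of the first. The price is size: in their Tic-Tac-Toe domain, 8 clauses become 126.

Their paper also points to a remedy. In two domains, intermediate predicates are added to the background knowledge, and in one of these the addition matters more than the choice of strategy. Since the background predicates may form an arbitrary logic program, one could hope for a single program that makes Divide-and-Conquer compact for all small targets. This gives the following design problem:

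**Given:** a number n of attributes and a number k of clauses.

**Find:** an overly general hypothesis O and background predicates B, such that examples have few and short refutations, and every k-clause target can be obtained as a small subset of an unfolding of O.

When the attributes are tested directly, the obstacle is the replication of subtrees in decision trees [11], for which size lower bounds are known (see e.g. [3]). Such bounds need not survive a change of background knowledge. Indeed, Pitt and Valiant [13] showed that n^O(k) new features turn every k-term DNF formula into a single conjunction.

The closest earlier results that allow arbitrary features come from communication complexity. A decision tree with s leaves has rank at most log₂ s [5], and is therefore a decision list of that width [1]. Such lists can be bounded by the sign-rank result of Razborov and Sherstov [15], or by the product method of Impagliazzo and Williams [8] (see also [6]). This rules out small trees for DNF formulas with polynomially many terms. However, a k-term formula has a tree of rank at most k over the original attributes. An argument that goes through rank therefore cannot give more than 2^O(k) leaves, which is polynomial for k = O(log n).

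For polynomially many features and k ≤ n^(1/2−ε), we obtain n^Ω(k), which has the optimal order in the exponent. The argument also handles logic programs, which may be recursive, may have exponentially many clauses and may give an example several refutations.

Several ideas in the proof are borrowed. Measuring the two sides of a rectangle separately comes from asymmetric communication complexity [10], and the hard targets are built from instances of lopsided set disjointness [12]. Discarding rare exceptions is adapted from [8], and the use of a random separating set from [7]. The new step is Lemma 4. It shrinks a tree by a factor that is a power of n, while keeping an inverse polynomial fraction of the examples.

Section two fixes the setting. Section three presents the lower bound, the matching constructions and their consequences, and section four notes what is left open. The formal statements and proofs are in Appendices A–D. Logic programming terminology follows [9].

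## 2 Targets and Overly General Programs

This section defines the targets, the programs and the hypotheses whose size is measured. It ends with the family of targets used in the lower bound.

### 2.1 Targets

An *example* is an atom p(x₁, …, xₙ) with each xᵢ ∈ {0,1}. A *term* is a set of conditions xᵢ = c on distinct attributes. A *k-clause target* is the set of examples that satisfy at least one of at most k given terms. These are the sets that Covering can define with at most k clauses from the program

```
p(X1,...,Xn):- bit(X1), ..., bit(Xn).
bit(0).
bit(1).
```

**Example** For n = 4, the following clauses define a 2-clause target:

```
p(1,1,X3,X4):- bit(X3), bit(X4).
p(X1,X2,1,1):- bit(X1), bit(X2).
```

They overlap, so they do not belong to a common unfolding. Unfolding from left to right gives instead:

```
p(1,1,X3,X4):- bit(X3), bit(X4).
p(0,X2,1,1):- bit(X2).
p(1,0,1,1).
```

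The second term is repeated once for each way in which the first can fail. ■

### 2.2 Overly General Programs

We consider finite definite programs O ∪ B, where O consists of the clauses defining p, and p occurs in no clause body. Refutations use the leftmost computation rule and are identified by their sequences of input clauses.

We call O ∪ B an *(r,l)-program* if every example has at most r SLD-refutations, each of length at most l. Nothing else is restricted. In particular, B may use recursion and function symbols, and a predicate may have any number of clauses. Throughout, k, r, l and s are at least 1.

These parameters govern the cost analysis in [2]. Its linear bound for Divide-and-Conquer requires r = 1, and the bound on the work per example is proportional to l².

An *unfolding hypothesis* is obtained from O by repeatedly replacing a clause with all its resolvents upon one body literal, and finally taking a subset. This is the hypothesis space of Divide-and-Conquer in [2]. A lower bound for this space holds for every heuristic and every training set.

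A hypothesis H *represents* a target F if the examples in M(H ∪ B), the least Herbrand model, are exactly those in F. For given n and k, the triple (r,l,s) is *attainable* if there is one (r,l)-program in which every k-clause target is represented by an unfolding hypothesis of at most s clauses.

### 2.3 Board Targets

Let q = ⌊n/k²⌋, and assume q ≥ 2. A *board* is a k × k array of symbols from {1, …, q}, and Ω is the set of all boards. A *marking* y declares, separately for each square, ⌊q/2⌋ of the symbols to be *good* and the others to be *bad*. A board *wins* under y if some row contains good symbols only.

A board is encoded as an example by using one attribute for each square and symbol. The attribute is 1 if the square holds that symbol, and any remaining attributes are 0. A row is good exactly when the attributes of all its bad symbols are 0, which is a term. Thus each marking y gives a k-clause target F_y, which contains a board if and only if the board wins.

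**Example** If the marking is known, the symbols can be grouped in the manner of the Tic-Tac-Toe experiment in [2]:

```
square_ij(S):- good_ij(S).
square_ij(S):- bad_ij(S).
```

With one such literal for each square, unfolding row by row gives 1 + k + … + k^(k−1) clauses, however large q is. These predicates describe the target, however. The question is whether a similar saving is possible without knowing it. ■

## 3 Theoretical Analysis

This section first gives the lower bound on the number of clauses. It then considers the effect of redundancy and of partial knowledge of the target, and finally the consequences for decision trees.

### 3.1 The Size of the Hypotheses

There is an absolute constant q₀ such that, whenever q = ⌊n/k²⌋ ≥ q₀, every attainable triple satisfies

$$r\,(1+\log_q l)(1+\log_q s)>k/6. \tag{1}$$

This is Theorem 8 in Appendix C. For fixed ε > 0, large n and k ≤ n^(1/2−ε), it gives

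$$r\,(1+\log_n l)(1+\log_n s)>\varepsilon^2k/6. \tag{2}$$

Hence, if refutations are unique and of length at most nᶜ, some k-clause target needs more than

$$n^{\varepsilon^2k/(6c+6)\,-\,1}$$

clauses. The same number bounds from below the positive examples that Divide-and-Conquer needs in order to produce that target. This is because every clause it keeps covers a positive example, and no two clauses cover the same one when r = 1.

The proof has two parts. First, if many targets have small unfolding hypotheses, then there is a large set of examples on which many of these targets are constant. Second, no such set exists for the board targets.

For the first part, the natural procedure is to halve the number of relevant clauses repeatedly. Each halving may cost a factor of order l in the number of examples, and for polynomial l this yields only s ≥ 2^Ω(k). We instead divide the number of clauses by t in a single round, at the cost of a factor O(t²l) in the examples. The cost in the number of targets is far higher, but there are enough markings to allow t to be about q^(1/3).

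### 3.2 Redundancy

Two constructions show that (2) is tight. Both use r copies of the overly general clause and let each copy handle ⌈k/r⌉ terms. The first tests single attributes, and the second uses the features of Pitt and Valiant [13]. By Theorem 10 in Appendix D, they attain

$$l=4n+2,\qquad s=2r\,n^{\lceil k/r\rceil-1}$$

and

$$l=2+2(2n)^{\lceil k/r\rceil},\qquad s=r.$$

For r ≤ k ≤ n^(1/2−ε), we thus obtain the following (Corollary 11). In i) and ii), k/r is assumed to exceed a constant that depends on ε and on the degree of the polynomial, which is at least two.

i) If refutations are limited to polynomial length, the least attainable number of clauses is n^Θ(k/r).

ii) If hypotheses are limited to polynomially many clauses, the least attainable refutation length is n^Θ(k/r).

iii) Both can be polynomial if and only if r = Ω(k).

Covering returns to the overly general clause once for each of its k clauses, which amounts to unfolding k copies of it. By iii), redundancy of this order is necessary for polynomial length and size.

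### 3.3 Knowledge of the Target

In practice, the author of a background program knows something about the target. This can be modelled by a library of (r,l)-programs, from which the best one is chosen after the target has been revealed.

Let q ≥ q₀ and 0 < γ ≤ 1/2, and suppose that r(1 + log_q l)(1 + log_q s) ≤ γk/3. Theorem 8 shows that a library which gives every k-clause target an unfolding hypothesis of at most s clauses must contain at least

$$\exp(kq^{1-\gamma}/4)$$

programs.

For instance, fix r, γ and polynomial bounds on l and s. The condition then holds for a sufficiently large constant k and all large n. Choosing the program requires Ω(n^(1−γ)) bits of information about the target, although O(n) bits describe the target completely.

### 3.4 Decision Trees

The argument also applies to propositional learning. Let each example be mapped to l Boolean features by an arbitrary fixed function. Suppose that every k-term DNF formula is some Boolean combination of r decision trees over these features, each with at most s positive leaves. Then (1) holds for q ≥ q₀ (Corollary 9).

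Consequently, k(n)-term DNF, with k(n) ≤ n, has a prediction-preserving reduction [14] to decision trees if and only if k(n) is bounded. If k(n) is bounded, the original attributes suffice. If it is unbounded, the inequality with r = 1 and min(k(n), ⌊n^(1/4)⌋) terms shows that l and s cannot both be polynomial.

## 4 Concluding Remarks

The equivalence theorem of [2] cannot be made polynomial in size by target-independent background knowledge while refutations remain unique and of polynomial length. For k ≤ n^(1/2−ε), such knowledge changes the worst-case exponent by at most a constant factor. Allowing r ≤ k refutations divides the exponent by r, again up to a constant factor.

The bounds concern exact representation and are asymptotic, with a large constant q₀. They do not exclude small hypotheses that are merely accurate. Nor do they apply to systems that fold clauses or freely invent predicates from the training examples.

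One range of the parameters is not settled. The constructions need log_n l + log_n s to be of order k/r, whereas (2) only forces order √(k/r). The bounds match when one of l and s is polynomial, but a gap remains when both are superpolynomial.

## Appendix A

This appendix translates unfolding hypotheses into trees that inspect the proofs of the examples.

An *item* is a pair (address, value). A *record* is a finite set of items with distinct addresses. A *description of length l* of a finite set Ω assigns to each x ∈ Ω a record P(x) with at most l items.

Consider a finite, possibly empty, rooted tree. Each inner node v has an address α(v), and the edges to its children are labelled by distinct items with that address. We say that x *reaches* a node if all labels on the path from the root to that node belong to P(x). The tree is a *P-tree* if the following holds:

(∗) Whenever x reaches an inner node v, the record P(x) has an item with address α(v).

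The tree *accepts* x if x reaches a leaf. The nodes reached by x form a path, since a record has at most one value for each address. Deleting some leaves, together with all nodes that have no remaining leaf below them, again gives a P-tree. We call this *pruning*.

**Lemma 1** *For every (r,l)-program there are descriptions P₁, …, P_r of length l of the examples with the following property. For every unfolding hypothesis H there is a tree T with |H| leaves, which is a P_a-tree for each a, such that an example is in M(H ∪ B) if and only if T accepts it under at least one P_a.*

**Proof** We use the skeletons of derivations (cf. [4]). Addresses are finite sequences of positive integers. The clause taken from O has the empty address. The ith body literal of the clause at address α has address αi, and a clause resolved with that literal is placed at address αi. The *skeleton* π of a derivation is the resulting record of pairs (address, program clause). A literal is *open* if no clause is placed at its address, and π is *complete* if it has no open literal.

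Rename the clauses at different addresses apart. Let L₀ be the head of the clause at the empty address. Let Eq(π) be the set of equations between each resolved literal and the head of the clause placed at its address. A most general unifier of a set of equations can be computed one equation at a time, in any order. This gives two standard facts.

a) If a derived clause has skeleton π, with open literals L₁, …, L_m, then its ground instances are the clauses (L₀ ← L₁, …, L_m)σ, where σ is a ground solution of Eq(π).

b) The refutations of an example x correspond one-to-one to the complete skeletons P for which Eq(P) has a ground solution σ with L₀σ = x. The length of the refutation is |P|. We call these skeletons the *proofs* of x.

By a), a clause with skeleton π covers x if and only if Eq(π) has a ground solution σ with L₀σ = x and L₁σ, …, L_mσ ∈ M(B). A ground atom is in M(B) exactly when it is the root of a finite proof tree of ground instances of clauses in B. Attaching such trees at the open literals extends π to a proof of x. Conversely, a proof of x that contains π provides such a solution and such trees. Hence the clause covers x if and only if π is contained in a proof of x.

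Let P₁(x), …, P_r(x) list the proofs of x. If there are fewer than r, fill the list with a record that has a single item, consisting of the empty address and a dummy value.

The root of T has the empty address and one child for each clause of O. When the clause at a node v is unfolded upon the literal with address α, put α(v) = α. The resolvent with a clause D becomes a child of v, with edge label (α, D). Finally, prune the tree so that one leaf remains for each clause of H.

The labels on the path to a non-root node form the skeleton of its clause, which proves the claim about acceptance. Condition (∗) holds for proofs because they are complete. It holds for the dummy record because that record reaches only the root. ■

## Appendix B

This appendix shows that, in any family of small P-trees, many trees are constant on one large set. In Lemmas 2–4, P is a description of length l of Ω, the set X ⊆ Ω is non-empty, and Y is a non-empty finite index set.

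**Lemma 2** *Let u ≥ 1 be an integer and let 0 < δ ≤ 1. For each y ∈ Y, let I_y and J_y be sets of at most u items each, such that*

$$X_y=\{x\in X: I_y\subseteq P(x),\ J_y\cap P(x)=\emptyset\}$$

*has at least δ|X| elements. Then there are X′ ⊆ X and Y′ ⊆ Y such that X′ ⊆ X_y for all y ∈ Y′, and*

$$|X'|\ge\frac{\delta|X|}{4},\qquad |Y'|\ge\frac{|Y|}{3(4l^2/\delta)^u}.$$

**Proof** Each item of an I_y occurs in the records of at least δ|X| members of X. There are at most l/δ such items, and therefore at most (1 + l/δ)^u ≤ (2l/δ)^u different sets I_y. Let I be the most frequent one, and let Y₀ = {y : I_y = I}.

Form a random set Z by including each item of the union of the J_y independently with probability 1/(2l). Put

$$X(Z)=\{x\in X: I\subseteq P(x),\ Z\cap P(x)=\emptyset\}.$$

Fix y ∈ Y₀. The event J_y ⊆ Z has probability at least (2l)^(−u), and it implies X(Z) ⊆ X_y. Condition on this event. The record of an x ∈ X_y is disjoint from J_y, so it meets Z with probability at most 1/2. By Markov's inequality, |X(Z)| ≥ |X_y|/4 with conditional probability at least 1/3.

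Thus some Z satisfies both J_y ⊆ Z and |X(Z)| ≥ |X_y|/4 for at least a fraction (2l)^(−u)/3 of the indices in Y₀. Let Y′ consist of these indices, and let X′ = X(Z). ■

**Lemma 3** *There is X′ ⊆ X with |X′| ≥ |X|/2 such that every item either belongs to P(x) for all x ∈ X′, or is missing from P(x) for at least |X′|/(2l) members x of X′.*

**Proof** As long as some item is missing for a positive fraction smaller than 1/(2l) of the current set, delete the members for which it is missing. Each step makes one more item common to all remaining records, so there are at most l steps. The fraction that remains is at least (1 − 1/(2l))^l ≥ 1/2. ■

**Lemma 4** *Let t ≥ 2 be an integer, let K = 256t²l, and let w > 0 be real. For each y ∈ Y, let T_y be a P-tree with at most w leaves. Then there are X′ ⊆ X and Y′ ⊆ Y with*

$$|X'|\ge |X|/K,\qquad |Y'|\ge |Y|/K^{6t},$$

*such that for every y ∈ Y′, either T_y accepts all of X′, or at most w/t leaves of T_y are reached by members of X′.*

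**Proof** Call a node *heavy* if its subtree has more than w/t leaves. Ancestors of heavy nodes are heavy. If T_y has no heavy node, the conclusion holds for y whatever X′ is, and we call y *finished*. In the applications of Lemma 2 below, finished indices are given I_y = J_y = ∅.

*Step 1: confining the examples to one heavy path.* A heavy node is a *tip* if it has no heavy child, and a *fork* if it has at least two. The subtrees of different tips are disjoint, so T_y has fewer than t tips. It therefore has fewer than t forks, and fewer than 2t edges from forks to heavy children.

Define the *route* of x in T_y as follows, starting at the root.

- At a node with exactly one heavy child, move to that child, whether or not its label is in P(x).
- At a fork, move to the heavy child whose label is in P(x), and stop if there is none.
- At a tip, stop.

There are fewer than 2t possible end points. Some node z_y is therefore the end point for at least |X|/(2t) members of X. Let Q_y be the path from the root to z_y. Let I_y consist of the labels of the edges of Q_y that leave forks, and let J_y consist of the labels of the edges from z_y to heavy children. The route of x ends at z_y if and only if I_y ⊆ P(x) and J_y ∩ P(x) = ∅.

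Lemma 2, with u = 2t and δ = 1/(2t), gives X₁ and Y₁ with

$$|X_1|\ge\frac{|X|}{8t},\qquad |Y_1|\ge\frac{|Y|}{3(8tl^2)^{2t}}.$$

If x reaches a heavy node, then its route passes through that node. Hence, for unfinished y ∈ Y₁, every heavy node reached by a member of X₁ lies on Q_y.

*Step 2: leaving the path at a common node.* Apply Lemma 3 to X₁, giving X₂. For unfinished y ∈ Y₁, let v_y be the last node of Q_y that all members of X₂ reach.

Redefine I_y to be empty. If v_y = z_y, let J_y be empty as well. Otherwise let J_y contain only the label of the edge of Q_y that leaves v_y. This label is missing for some member of X₂, and hence for at least |X₂|/(2l) of them. Lemma 2, with u = 1 and δ = 1/(2l), gives X₃ ⊆ X₂ and Y₂ ⊆ Y₁ with

$$|X_3|\ge\frac{|X_2|}{8l},\qquad |Y_2|\ge\frac{|Y_1|}{24l^3}.$$

For unfinished y ∈ Y₂, every member of X₃ now reaches v_y, and none reaches a heavy child of v_y. If v_y is a leaf, then T_y accepts all of X₃, and we declare y finished. If all indices in Y₂ are finished, take X′ = X₃ and Y′ = Y₂.

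*Step 3: choosing among the remaining children.* For unfinished y ∈ Y₂, condition (∗) shows that the address α(v_y) occurs in the record of every member of X₃. There are at most l such addresses. Keep the finished indices, and those unfinished indices that have the most frequent address α. This gives Y₃ with |Y₃| ≥ |Y₂|/l.

Partition X₃ into classes according to the value at α. For unfinished y ∈ Y₃, every leaf reached from X₃ lies below v_y, and it is reached from one class only.

If some class has at least |X₃|/(2t) members, let X′ be that class and let Y′ = Y₃. For each unfinished y, the members of the class reach at most one child of v_y, and that child is not heavy. They therefore reach at most w/t leaves.

Otherwise, combine classes greedily into t disjoint groups, each of size at least |X₃|/(2t) and less than |X₃|/t. For each unfinished y, the groups reach disjoint sets of leaves, so one group reaches at most w/t leaves. For finished y, every group satisfies the conclusion. Some group X′ thus satisfies the conclusion for a set Y′ of at least |Y₃|/t indices.

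Altogether, X has been reduced by a factor of at most 8t · 2 · 8l · 2t = K. The factor for Y is at most

$$3(8tl^2)^{2t}\cdot24l^3\cdot l\cdot t=72\,t\,l^4\,(8tl^2)^{2t}\le K^4K^{4t}\le K^{6t}.$$

■

**Theorem 5** *Let P₁, …, P_r be descriptions of length l of a non-empty finite set Ω, and let Y be a non-empty finite set. For each y ∈ Y and a ≤ r, let T_{y,a} be a P_a-tree with at most s leaves. Let t ≥ 2 be an integer, and put K = 256t²l and R = r(⌊log_t s⌋ + 1). Then there are X ⊆ Ω and Y′ ⊆ Y with*

$$|X|\ge|\Omega|K^{-R},\qquad |Y'|\ge|Y|K^{-6tR},$$

*such that each T_{y,a} with y ∈ Y′ accepts either all or none of X.*

**Proof** Treat a = 1, …, r in turn, always continuing with the current subsets of Ω and Y. For each a, apply Lemma 4 with w = s, s/t, s/t², …, in total ⌊log_t s⌋ + 1 times.

After each application, a tree that accepts the whole current set needs no further attention, and the empty tree takes its place in later applications. Every other tree is pruned to the leaves reached from the current set. This does not change its verdicts on that set.

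After the last application for a, each tree of the second kind has fewer than one leaf, and so accepts nothing in the current set. A tree that is constant on a set remains constant on its subsets. There are R applications in all. ■

## Appendix C

This appendix shows that few board targets are constant on any large set of boards, and derives the lower bounds. From now on, Ω is the set of boards of section 2.3.

**Lemma 6** *Let X ⊆ Ω, with |X| = μ|Ω| > 0. The fraction of markings under which either all or none of the boards in X win is at most*

$$2\exp(-kq\mu^{1/k}/3).$$

**Proof** Put g = ⌊q/2⌋ ≥ q/3. Let S ⊆ {1, …, q}^k have density β. Let G₁, …, G_k be independent, uniformly chosen subsets of {1, …, q}, of a prescribed size that is at least g. We claim that

$$\Pr[S\cap(G_1\times\dots\times G_k)=\emptyset]\le e^{-g\beta}. \tag{3}$$

To see this, draw g independent uniform points of {1, …, q}^k. For each j independently, extend the set of their jth coordinates to a uniformly chosen superset of the prescribed size. The resulting sets are independent, and by symmetry they are uniform. Their product contains all g points, so it misses S with probability at most (1 − β)^g. This proves (3).

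Now choose a marking uniformly. Let βᵢ be the density of the projection of X on row i. Since X is contained in the product of these projections, β₁⋯β_k ≥ μ. The inequality of arithmetic and geometric means gives β₁ + … + β_k ≥ kμ^(1/k).

If no board in X wins, then each row projection misses the product of the sets of good symbols in that row. Different rows are marked independently. By (3), the probability of this event is at most exp(−gkμ^(1/k)).

A board with a column of bad symbols does not win. Hence, if all boards in X win, each column projection of X misses the product of the sets of bad symbols in that column. The same calculation, with columns in place of rows, gives the same bound. ■

**Theorem 7** *There is an absolute constant q₀ with the following property. Let q ≥ q₀ and 0 < γ ≤ 1/2, and assume*

$$r(1+\log_q l)(1+\log_q s)\le\gamma k/3. \tag{4}$$

*Fix descriptions P₁, …, P_r of length l of Ω. Call a marking y easy if there are P_a-trees T_{y,a}, 1 ≤ a ≤ r, each with at most s leaves, whose r verdicts on a board determine whether it wins under y. Then the fraction of easy markings is at most exp(−kq^(1−γ)/4).*

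**Proof** Put t = ⌈q^(1/3)⌉. Choose q₀ ≥ 2 so that all q ≥ q₀ satisfy

$$256t^2\le q\qquad\text{and}\qquad \ln2+3t\ln q\le\sqrt q/12 .$$

Let the fraction of easy markings be φ > 0, and apply Theorem 5 to the set of these markings. We have K ≤ ql and R ≤ 3r(1 + log_q s). By (4), K^R ≤ q^(γk).

We obtain a set X of boards of density at least q^(−γk). For at least a fraction φq^(−6tγk) of all markings, the r verdicts are constant on X, so that all or none of its boards win. Lemma 6 gives

$$\varphi\,q^{-6t\gamma k}\le2\exp(-kq^{1-\gamma}/3).$$

Since γ ≤ 1/2, it follows that

$$\ln\varphi\le k\left(\ln2+3t\ln q-q^{1-\gamma}/3\right)\le-kq^{1-\gamma}/4 .$$

■

**Theorem 8** *Let q = ⌊n/k²⌋ ≥ q₀.*

*a) Let 0 < γ ≤ 1/2 and assume (4). Suppose that every k-clause target is represented by an unfolding hypothesis of at most s clauses in some member of a library of (r,l)-programs. Then the library has at least exp(kq^(1−γ)/4) members.*

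*b) Every attainable triple satisfies r(1 + log_q l)(1 + log_q s) > k/6.*

**Proof** For each program, restrict the descriptions of Lemma 1 to the examples that encode boards. If the program represents F_y with at most s clauses, then y is easy for these descriptions. By Theorem 7, one program serves at most a fraction exp(−kq^(1−γ)/4) of the markings. This proves a).

An attainable triple that violates b) satisfies (4) with γ = 1/2. It gives a library with one member, which contradicts a). ■

**Corollary 9** *Let q = ⌊n/k²⌋ ≥ q₀, and let ψ be any map from {0,1}ⁿ to {0,1}^l. Suppose that every k-term DNF formula, as a function of x, is a Boolean combination of r decision trees applied to ψ(x), each with at most s positive leaves. Then r(1 + log_q l)(1 + log_q s) > k/6.*

**Proof** Let every P_a(x) be the record {(i, ψᵢ(x)) : 1 ≤ i ≤ l}. A decision tree pruned to its positive leaves is a P_a-tree that accepts exactly the examples classified as positive. Hence all markings are easy, and by Theorem 7, condition (4) fails for γ = 1/2. ■

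## Appendix D

This appendix gives the programs that match the lower bound. The treatment of a block of j terms is the distributive law used in [13].

**Theorem 10** *Let n ≥ 2 and j ≥ 1 be integers, and put h = ⌈k/(rj)⌉. Then (r,l,s) is attainable for*

$$l=2+2(2n)^j,\qquad s=r\,(1+n^j+\dots+n^{j(h-1)}).$$

**Proof** For 1 ≤ a ≤ r, let O contain a clause with head `p(X1,...,Xn)`. Its body consists of the atom `copy_a` and of the (2n)^j literals `test_b(Xi1,...,Xij)`, for all b ∈ {0,1}^j and all i₁, …, i_j ∈ {1, …, n}. Let B contain the following clauses, for all a, all b and all c ∈ {0,1}^j with c ≠ b:

```
copy_a.
test_b(b1,...,bj).
test_b(Y1,...,Yj):- other_b(Y1,...,Yj).
other_b(c1,...,cj).
```

Each example has exactly r refutations, each of length at most l. Say that an example *fails* a test literal if its values for the arguments equal b, and that it *passes* otherwise. Unfolding upon a test literal separates the covered examples that fail it from those that pass it.

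A target with no terms needs no clause, and a target with an empty term needs just one clause of O. For any other target, repeat terms until there are exactly rhj of them. Assign h blocks of j terms to each clause of O.

Consider a block. Each choice of one condition from each of its terms determines a test literal, which is failed exactly when all the chosen conditions are violated. There are at most n^j such tests. An example satisfies some term of the block if and only if it passes all of them.

Starting from a clause of O, unfold upon the tests of its first block in turn, continuing each time with the resolvent for passing. Keep the clause in which all these tests are passed. Treat each resolvent for failing in the same way with the next block, and discard it if no block is left. If a test has already been unfolded on the current branch, use its known outcome. Resolvents that cover no example are discarded at once.

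The kept clauses cover exactly the examples that satisfy a term in one of the h blocks. Let Nᵢ be the largest number of clauses kept below a clause with i blocks left. Then N₀ = 0 and Nᵢ ≤ 1 + n^j Nᵢ₋₁. Summing over the r clauses of O gives the bound on s. ■

**Corollary 11** *Fix 0 < ε < 1/2 and an integer c ≥ 2. Let n be sufficiently large, and let 1 ≤ r ≤ k ≤ n^(1/2−ε). Then every attainable triple satisfies (2). Moreover, with constants that depend only on ε and c:*

*a) the least s for which (r, nᶜ, s) is attainable satisfies 1 + log_n s = Θ(k/r);*

*b) the least l for which (r, l, nᶜ) is attainable satisfies 1 + log_n l = Θ(k/r).*

**Proof** For large n we have q ≥ ⌊n^(2ε)⌋ ≥ max(n^ε, q₀). Hence 1 + log_q z ≤ (1 + log_n z)/ε for all z ≥ 1, and Theorem 8 b) gives (2). In both a) and b), the quantity in question therefore exceeds ε²k/(6(c + 1)r).

Theorem 10 with j = 1 gives length 4n + 2 ≤ nᶜ and at most 2rn^(⌈k/r⌉−1) ≤ n^⌈k/r⌉ clauses. This is the upper bound in a). With j = ⌈k/r⌉, it gives r ≤ nᶜ clauses and length at most n^(2⌈k/r⌉+1). This is the upper bound in b). ■
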